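\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pairs}{\mathcal{P}_{n,\eps}}
\newcommand{\Sgood}{S_{\mathrm{good}}}
\newcommand{\Sbad}{S_{\mathrm{bad}}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\Sigmahat}{\widehat{\Sigma}}
\DeclareMathOperator{\tr}{tr}

\title{Robust Sparse Mean Estimation by Weighting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
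Li (2017) proved that the $k$-sparse mean of a $d$-dimensional identity-covariance Gaussian can be estimated in polynomial time to error $O(\eps\sqrt{\log 1/\eps})$ from roughly $k^2\log d/\eps^2$ samples, even if an adversary replaces an $\eps$-fraction of them.
We give a short proof of this theorem, with the same sample complexity in every parameter.
By weighting pairs of samples rather than single samples, we obtain one explicit convex program in which the unknown mean does not appear.
Its analysis consists of expanding a square and applying Cauchy--Schwarz, and is valid for every $\eps<1/2$.
\end{abstract}

\section{Introduction}

Efficient robust estimators of a high-dimensional mean rest on one observation: a few outliers cannot move the average far without also inflating the variance in some direction.
It therefore suffices to reweight the data so that the variance is small in every direction of interest.
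When the mean is sparse, only sparse directions matter, and the number of samples can be far smaller than the dimension.

The observation takes a few lines to prove. Most of the work goes into finding the weights.
The second moment about the true mean is linear in the weights, but we cannot evaluate it.
The second moment about the weighted mean can be evaluated, but it is not convex in the weights.
Separation oracles, filters and landscape analyses are all ways of coping with this tension.
One may hope to avoid it altogether:

\begin{question}
Is there an elementary convex program, written down from the data alone, whose solution gives good weights?
\end{question}

\subsection{Our Contribution}

We give such a program, and use it to reprove the main theorem of \cite{Li17}, on robust sparse mean estimation. (We do not treat that paper's separate results on sparse PCA.)

\begin{theorem}[informal, see Theorem \ref{thm:main}]
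Let $\mu$ be $k$-sparse and let $\eps\le 0.49$.
From $\widetilde O(k^2\log d/\eps^2)$ samples of $\normal(\mu,I)$, an $\eps$-fraction of them corrupted, one convex program followed by hard thresholding recovers $\mu$ to $\ell_2$ error $O(\eps\sqrt{\log1/\eps})$ with high probability.
\end{theorem}

\paragraph{Techniques}
Along with the usual weights $w$, we let each sample $X_i$ choose its own weights $p^{(i)}$ on the data, and we measure its squared distance to the points it has chosen.
The resulting problem is convex in the products $P_{ij}=w_i p^{(i)}_j$.

To see why it works, project onto a sparse direction and put the true mean at the origin.
Any admissible $p^{(i)}$ lives mostly on good points, which have mean about $0$ and second moment about $1$.
So a sample at position $x_i$ pays at least about $x_i^2+1$, whatever it chooses.
Uniform weights on the good pairs cost about $2$.
Hence an optimal solution has $\sum_i w_ix_i^2$ at most about $1$.
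This bounds the second moment about the \emph{true} mean, although the program never refers to it.

\subsection{Related Work}

The theorem is due to Li \cite{Li17} and, in a similar form, to Du, Balakrishnan and Singh; see the joint version \cite{BDLS17}.
Following \cite{DKKLMS16}, Li builds an approximate separation oracle for a convex set that depends on the unknown mean.
Later proofs use iterative filtering \cite{DKKPS19,DK23}; see \cite{IP26} for recent fast algorithms.
The shortest earlier arguments we know show that approximate stationary points of a nonconvex objective give good weights \cite{ZJS22,CDGGKS22}.
For dense means, one can also solve a sequence of convex programs with improving centers \cite{CDG19,DM22}, or run mirror descent with inexact subgradients \cite{ORT26}.

Beyond concentration, each of these proofs needs a lemma that small variance implies small error, a lemma that bad weights allow progress, and an argument that the process reaches good weights.
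Here one short lemma (Lemma \ref{lem:sound}) and a feasibility check replace all three.
We also dispense with the net arguments of \cite{Li17}, its decomposition of SDP solutions into sparse matrices, and its comparison between the sparse vector and matrix norms.

Sum-of-squares algorithms \cite{HL18,KSS18,KMZ22,DKKPP22} also solve a single relaxation, analyzed through pseudo-expectations of higher-degree polynomial systems.
Our $P_{ij}$ is a small piece of such a lifting, with linear constraints of Sherali--Adams type \cite{SA90}.
As in \cite{KMZ22}, lower bounds on the variance of good points are used only in the analysis.
Giving each sample its own capped weights on the data is an idea of Steinhardt, Charikar and Valiant \cite{SCV18}, who use it to reconstruct points inside an iterative downweighting algorithm.
Scoring a point by its distances to the nearest portion of the sample appears in the scale estimator $S_n$ of Rousseeuw and Croux \cite{RC93} and in the Krum rule \cite{BEGS17}.

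We take the set $S_{n,\eps}$ from \cite{DKKLMS16} and the relaxation $\X_k$ from \cite{dEJL07}.
Their joint use, the closing Cauchy--Schwarz step and the final thresholding follow \cite{Li17}.
The bounds in Section \ref{sec:conc} are standard stability conditions, which we prove for completeness.
What we have not seen before is the program (\ref{eq:program}) and its direct analysis.

\section{Definitions}

For a matrix $M$, we write $\|M\|$ for the spectral norm, $\|M\|_F$ for the Frobenius norm, and $\|M\|_1=\sum_{a,b}|M_{ab}|$.
We set $\langle A,B\rangle=\tr(A^TB)$.
For a vector $z$, the vector $z_A$ agrees with $z$ on the coordinates in $A$ and is zero elsewhere.
Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

\begin{definition}[$\eps$-corruption]
Let $Y_1,\dots,Y_n\sim\normal(0,I)$ be independent.
An adversary sees the points $\mu+Y_i$, replaces at most $\eps n$ of them, and reorders the result.
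The outcome $X_1,\dots,X_n$ is an \emph{$\eps$-corrupted} sample from $\normal(\mu,I)$.
In the analysis we undo the reordering, so that $[n]=\Sgood\sqcup\Sbad$, where $|\Sbad|\le\eps n$ and $X_i=\mu+Y_i$ for $i\in\Sgood$.
\end{definition}

\begin{theorem}[Robust sparse mean estimation]
\label{thm:main}
Let $0<\eps<1/2$, $0<\delta<1$ and $1\le k\le d$, and put $\eta=\eps\sqrt{\log1/\eps}$.
Let $\mu\in\R^d$ be $k$-sparse, and let $X_1,\dots,X_n$ be an $\eps$-corrupted sample from $\normal(\mu,I)$ with
\begin{equation}
\label{eq:n}
n\ \ge\ \frac{\min(k^2,d)+\log\binom{d^2}{k^2}+\log1/\delta}{\eta^2}\;.
\end{equation}
Then Algorithm \ref{alg:main} runs in polynomial time, and with probability at least $1-\delta$ its output satisfies
\[
\|\muhat-\mu\|_2\le O\!\left(\frac{\eta}{1-2\eps}\right).
\]
\end{theorem}

For $\eps$ bounded away from $1/2$ the error is $O(\eta)$.
This is the guarantee of \cite{Li17}, where the proof assumes $\eps\le1/288$.

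\section{Preliminaries}

Throughout, let $\tau=\eps\log1/\eps$.
Then $\eps\tau=\eta^2$, $\eps=O(\eta)$, $\eta=O(\tau)$ and $\tau<1$.
We use (\ref{eq:n}) only through
\begin{equation}
\label{eq:D}
n\eta^2\ge D+\log1/\delta\;,\qquad\text{where } D=\min\bigl(d,\;k^2\log(ed)\bigr)\;.
\end{equation}
This is immediate if $k^2\ge d$, and otherwise follows from $\binom{d^2}{k^2}\ge(d^2/k^2)^{k^2}\ge d^{k^2}$.
Note also that $1\le k\le D$ and $\binom dk\le\min(2^d,d^k)\le e^D$.

\subsection{Concentration inequalities}

We quote two textbook facts. A matrix is \emph{Gaussian} if its entries are independent $\normal(0,1)$ variables.

\begin{fact}[{\cite[Theorem II.13]{DS01}}]
\label{fact:sv}
Let $A$ be an $r\times s$ Gaussian matrix and let $t\ge0$.
With probability at least $1-2e^{-t^2/2}$, every unit vector $v$ satisfies $\bigl|\,\|Av\|_2-\sqrt r\,\bigr|\le\sqrt s+t$.
\end{fact}

\noindent
By a union bound, with probability at least $1-\beta$ this holds for $N$ such matrices at once, with $t=\sqrt{2\log(2N/\beta)}$.

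\begin{fact}[{Gaussian concentration, see \cite[Section 2.1]{Led01}}]
\label{fact:lip}
Let $A$ be a Gaussian matrix and let $f$ be $1$-Lipschitz in the Frobenius norm.
If $\Pr[f(A)\le m]\ge1/2$, then $\Pr[f(A)>m+t]\le e^{-t^2/2}$ for all $t\ge0$.
\end{fact}

\subsection{The sets $S_{n,\eps}$ and $\Pairs$}

The admissible weights on samples and on pairs are
\begin{align*}
S_{n,\eps}&=\Bigl\{w\in\R^n:\ \textstyle\sum_iw_i=1,\ \ 0\le w_i\le\frac1{(1-\eps)n}\ \ \forall i\Bigr\}\;,\\
\Pairs&=\Bigl\{P\in\R^{n\times n}:\ w:=P\mathbf 1\in S_{n,\eps},\ \ 0\le P_{ij}\le\tfrac{w_i}{(1-\eps)n}\ \ \forall i,j\Bigr\}\;.
\end{align*}
The set $\Pairs$ is a polytope with $O(n^2)$ constraints.
Each $P\in\Pairs$ factors as
\begin{equation}
\label{eq:factor}
P_{ij}=w_i\,p^{(i)}_j\qquad\text{with}\qquad w,p^{(1)},\dots,p^{(n)}\in S_{n,\eps}\;.
\end{equation}
Indeed, divide row $i$ by $w_i$, or take $p^{(i)}$ uniform if $w_i=0$.
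Every element of $S_{n,\eps}$ gives $\Sbad$ weight at most $\eps/(1-\eps)\le2\eps$.

\section{Concentration in sparse directions}
\label{sec:conc}

As in \cite{Li17}, write $\|x\|^*_S=\max_{y\in S}|\langle x,y\rangle|$, and let
\[
\U_k=\{v\in\R^d:\|v\|_2=1,\ \|v\|_0\le k\}\;,\qquad
\X_k=\{M\succeq0:\tr M=1,\ \|M\|_1\le k\}\;.
\]
Thus $\|z\|^*_{\U_k}$ is the largest $\ell_2$ norm of $k$ coordinates of $z$.
If $v\in\U_k$ then $vv^T\in\X_k$, since $\|v\|_1^2\le k$.
Let $Y$ be the $n\times d$ Gaussian matrix with rows $Y_i^T$, and let $\Sigmahat=\frac1nY^TY$.
We assume (\ref{eq:D}) throughout.

\subsection{Concentration for $\X_k$}

Over $\X_k$ we need only an upper bound, and only for the unweighted clean sample.

\begin{lemma}
\label{lem:upper}
With probability at least $1-\delta/2$,
\begin{equation}
\label{eq:upper}
\|\Sigmahat\|^*_{\X_k}\le1+O(\eta)\;.
\end{equation}
\end{lemma}

\begin{proof}
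We first prove this with probability $1/2$.
Let $E=\Sigmahat-I$. Every $M\in\X_k$ satisfies
\[
0\le\langle M,\Sigmahat\rangle=1+\langle M,E\rangle\le1+\min\bigl(\|E\|,\ k\max_{a,b}|E_{ab}|\bigr)\;.
\]
If $D=d$, Fact \ref{fact:sv} applied to $Y$ gives $\|E\|=O(\sqrt{d/n})=O(\eta)$ with probability at least $1/2$.
If $D<d$, apply it instead to the $\binom d2$ submatrices of $Y$ of size $n\times2$.
With probability at least $1/2$, every $2\times2$ principal submatrix of $E$ has norm $O(\sqrt{\log(ed)/n})=O(\eta/k)$, and this bounds every entry of $E$.

Now let $f(Y)=\max_{M\in\X_k}\|YM^{1/2}\|_F$, so that $f(Y)^2=n\|\Sigmahat\|^*_{\X_k}$.
The function $f$ is $1$-Lipschitz because $\|M^{1/2}\|\le1$, and we have shown that $f(Y)\le(1+O(\eta))\sqrt n$ with probability at least $1/2$.
Apply Fact \ref{fact:lip} with $t=\sqrt{2\log(2/\delta)}=O(\eta\sqrt n)$.
\end{proof}

\subsection{Concentration for reweighted samples}

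\begin{lemma}
\label{lem:stable}
With probability at least $1-\delta/2$, whatever the adversary does, all $w\in S_{n,\eps}$ and $v\in\U_k$ satisfy
\begin{equation}
\label{eq:stable}
\Bigl|\sum_{i\in\Sgood}w_i\langle v,Y_i\rangle\Bigr|\le O(\eta)
\qquad\text{and}\qquad
\sum_{i\in\Sgood}w_i\langle v,Y_i\rangle^2\ge1-O(\tau)\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\lceil2\eps n\rceil\le n$.
By (\ref{eq:D}) we have $\eps n\ge1/\tau>1$, so $r\le3\eps n$ and $\log\binom nr\le r\log(en/r)=O(\tau n)$.
Apply Fact \ref{fact:sv}, with $\beta=\delta/6$ each time, to three families: the $1\times k$ submatrices of $n^{-1/2}\sum_iY_i^T$, the $n\times k$ submatrices of $Y$, and the $r\times k$ submatrices of $Y$.
By (\ref{eq:D}), the deviation $\sqrt k+t$ is $O(\eta\sqrt n)$ for the first two families and $O(\sqrt{\tau n})$ for the third.
So for every $v\in\U_k$, the numbers $y_i=\langle v,Y_i\rangle$ satisfy
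\begin{equation}
\label{eq:three}
\Bigl|\sum_{i=1}^ny_i\Bigr|\le O(\eta n)\;,\qquad
\sum_{i=1}^ny_i^2\ge(1-O(\eta))n\;,\qquad
\max_{|T|=r}\sum_{i\in T}y_i^2\le O(\tau n)\;.
\end{equation}

Given $w\in S_{n,\eps}$, let $a_i=1-(1-\eps)nw_i$ for $i\in\Sgood$ and $a_i=1$ for $i\in\Sbad$.
Then $a_i\in[0,1]$ and $\sum_ia_i\le\eps n+|\Sbad|\le2\eps n\le r$.
Hence $\sum_ia_iy_i^2\le O(\tau n)$ by the last bound in (\ref{eq:three}), and Cauchy--Schwarz gives $|\sum_ia_iy_i|\le\sqrt{2\eps n\cdot O(\tau n)}=O(\eta n)$.
The two sums in (\ref{eq:stable}) equal
\[
\frac1{(1-\eps)n}\sum_{i=1}^n(1-a_i)y_i\qquad\text{and}\qquad\frac1{(1-\eps)n}\sum_{i=1}^n(1-a_i)y_i^2\;,
\]
so the first two bounds in (\ref{eq:three}) finish the proof.
\end{proof}

The corresponding second moment bound in \cite{Li17} is stated with $\eta$ in place of $\tau$.
The larger scale $\tau$ is necessary, since deleting the $\eps n$ largest $y_i^2$ lowers their average by order $\eps\log1/\eps$.
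This costs nothing in the final error.

\section{A convex program for robust sparse mean estimation}

The estimator solves
\begin{equation}
\label{eq:program}
\min_{P\in\Pairs}F(P)\;,\qquad\text{where}\quad
F(P)=\Bigl\|\sum_{i,j=1}^nP_{ij}(X_i-X_j)(X_i-X_j)^T\Bigr\|^*_{\X_k}\;.
\end{equation}

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Function{PairWeightedMean}{$X_1,\dots,X_n,k,\eps$}
\State Find $P\in\Pairs$ whose value in (\ref{eq:program}) is within $\eps$ of the minimum.
\State Let $w=P\mathbf 1$ and $z=\sum_iw_iX_i$.
\State \textbf{return} $\muhat=z_A$, where $A$ indexes the $k$ entries of $z$ of largest magnitude.
\EndFunction
\end{algorithmic}
\caption{Robust sparse mean estimation by weighting pairs}
\label{alg:main}
\end{algorithm}

The function $F$ is a maximum of linear functions of $P$, so it is convex.
It can be evaluated to any precision in polynomial time by semidefinite programming over $\X_k$.
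The ellipsoid method minimizes such a function over an explicit polytope, to additive error $\eps$, in time polynomial in the input length and $\log1/\eps$ \cite[Section 4.3]{GLS88}.
So Algorithm \ref{alg:main} runs in polynomial time.
Appendix \ref{app:num} records the routine numerical details.

\subsection{Analysis of the program}

In this subsection we assume that (\ref{eq:upper}) and (\ref{eq:stable}) hold. Both lemmas are then deterministic.

\begin{lemma}[Completeness]
\label{lem:complete}
The minimum in (\ref{eq:program}) is at most $2+O(\eta)$.
\end{lemma}

\begin{proof}
Let $g=|\Sgood|\ge(1-\eps)n$, and let $P$ equal $1/g^2$ on $\Sgood\times\Sgood$ and $0$ elsewhere.
Then $P\in\Pairs$.
With $\overline Y=\frac1g\sum_{i\in\Sgood}Y_i$, we have
\[
0\preceq\sum_{i,j}P_{ij}(X_i-X_j)(X_i-X_j)^T
=\frac2g\sum_{i\in\Sgood}Y_iY_i^T-2\,\overline Y\,\overline Y^T
\preceq\frac2{1-\eps}\,\Sigmahat\;.
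\]
The matrices in $\X_k$ are positive semidefinite, so (\ref{eq:upper}) gives $F(P)\le2+O(\eta)$.
\end{proof}

\begin{lemma}[Soundness]
\label{lem:sound}
Let $P\in\Pairs$ satisfy $F(P)\le2+O(\eta)$. Put $w=P\mathbf 1$ and $\gamma=1-2\eps$. Then
\[
\Bigl\|\sum_iw_iX_i-\mu\Bigr\|^*_{\U_k}\le O(\eta/\gamma)\;.
\]
\end{lemma}

\begin{proof}
Fix $v\in\U_k$, and let $x_i=\langle v,X_i-\mu\rangle$ and $s=(\sum_iw_ix_i^2)^{1/2}$.
Factor $P$ as in (\ref{eq:factor}).
Each $p^{(i)}$ gives $\Sgood$ weight at least $\gamma$, and (\ref{eq:stable}) applies to it.
So for every $i$, good or bad,
\[
\sum_jp^{(i)}_j(x_i-x_j)^2
\ \ge\ \sum_{j\in\Sgood}p^{(i)}_j\bigl(x_i^2-2x_ix_j+x_j^2\bigr)
\ \ge\ \gamma x_i^2-O(\eta)|x_i|+1-O(\tau)\;.
\]
Multiply by $w_i$ and sum over $i$.
Since $vv^T\in\X_k$, the left side becomes at most $F(P)\le2+O(\eta)$.
As $\sum_iw_i|x_i|\le s$, we get
\[
\gamma s^2\le1+O(\tau)+O(\eta)\,s\;.
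\]
In particular $s=O(1/\gamma)$, and therefore $s^2=\gamma s^2+2\eps s^2\le1+O(\tau/\gamma^2)$.

By (\ref{eq:stable}) applied to $w$, the good points contribute at least $1-O(\tau)$ to $s^2$.
Hence the bad points contribute at most $O(\tau/\gamma^2)$.
By (\ref{eq:stable}) and Cauchy--Schwarz,
\[
\Bigl|\sum_iw_ix_i\Bigr|
\le\Bigl|\sum_{i\in\Sgood}w_ix_i\Bigr|+\Bigl(\sum_{i\in\Sbad}w_i\Bigr)^{1/2}\Bigl(\sum_{i\in\Sbad}w_ix_i^2\Bigr)^{1/2}
\le O(\eta)+O\bigl(\sqrt{\eps\tau}/\gamma\bigr)=O(\eta/\gamma)\;.\qedhere
\]
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:upper} and \ref{lem:stable}, both (\ref{eq:upper}) and (\ref{eq:stable}) hold with probability at least $1-\delta$.
On this event, the matrix $P$ found by the algorithm has $F(P)\le2+O(\eta)$, by Lemma \ref{lem:complete} and $\eps=O(\eta)$.
Lemma \ref{lem:sound} then gives $\Delta:=\|z-\mu\|^*_{\U_k}\le O(\eta/(1-2\eps))$.

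Let $B$ be a set of $k$ coordinates containing the support of $\mu$. Then
\[
\muhat-\mu=(z-\mu)_A+(z-\mu)_{B\setminus A}-z_{B\setminus A}\;.
\]
The first two terms each have norm at most $\Delta$.
Since $|B\setminus A|=|A\setminus B|$, the choice of $A$ gives
\[
\|z_{B\setminus A}\|_2\le\|z_{A\setminus B}\|_2=\|(z-\mu)_{A\setminus B}\|_2\le\Delta\;.
\]
Thus $\|\muhat-\mu\|_2\le3\Delta$.
\end{proof}

\appendix

\section{Numerical precision}
\label{app:num}

We run the ellipsoid method inside the affine hull of the polytope.
It returns a point that is feasible and optimal up to an exponentially small error.
Moving this point slightly toward a relative interior point, which linear programming provides, makes it exactly feasible and changes $F$ negligibly.

The size of the program can also be made independent of the magnitudes of $\mu$ and of the outliers.
Taking $M=e_ae_a^T$ in (\ref{eq:upper}) shows that $\|Y_i\|_\infty\le C\sqrt n$ for all $i$, with $C$ an absolute constant.
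Add the constraint $P_{ij}=0$ whenever $\|X_i-X_j\|_\infty>2C\sqrt n$, and output $0$ if the polytope becomes empty.
The solution in Lemma \ref{lem:complete} remains feasible, and Lemma \ref{lem:sound} is unaffected.
Since $\eps\ge1/n$, the remaining differences $X_i-X_j$ can be rounded to $O(\log(nd))$ bits per coordinate while changing $F$ by at most $\eps$ on the polytope.
This error is absorbed in the bound $F(P)\le2+O(\eta)$.

\end{document}
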